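# Hybrid Language Models: From Expressivity to Irreducible Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid models that mix attention with linear recurrence can express tasks beyond transformers, assuming $\mathsf{TC}^0\ne\mathsf{NC}^1$. This separation concerns one hard token at the end of a long input, whereas language modeling loss is an average over all tokens. We ask how much of that average the extra expressivity can remove, and find that the answer depends on the order of the layers. First, if no attention layer follows a recurrent layer and the recurrent state has bounded dimension, a fixed-depth, polynomial-size transformer matches the hybrid on every string, up to $o(1)$ bits per token. In the other order, the gap can be as large as possible. We construct a distribution on $n$-bit strings where one five-dimensional Gated DeltaNet head followed by four attention layers of width $O(\log^2 n)$ attains loss $o(1)$. Yet every fixed-depth, polynomial-size transformer has chance-level loss $1-o(1)$ at infinitely many lengths. This lower bound holds if and only if nonuniform $\mathsf{TC}^0\ne\mathsf{NC}^1$. Small-state RNNs are at chance unconditionally. The construction uses an identity from fast matrix multiplication to let attention spread a few hard bits over almost every token.

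## 1 Introduction

Linear RNNs such as Gated DeltaNet (GDN) with negative eigenvalues can track state in ways that fixed-depth transformers conjecturally cannot (Merrill et al., 2024; Grazzi et al., 2025). In their study of Olmo Hybrid, Merrill et al. (2026) show that hybrids also solve problems beyond both of their components. Their example, state-based recall, can be solved with the two layer types in either order. They then connect expressivity to pretraining through an idealized model of scaling laws, in which the frequency and the cost of inexpressible tasks are free parameters. Depending on those parameters, expressivity may or may not lower the *irreducible loss*. Their measurements do not settle which case holds.

It is not clear that an inexpressible task can be both frequent and costly. State tracking is hard because a long sequence of updates precedes the answer. If answers are rare, missing them costs almost nothing per token. If they are frequent, they tend to reveal the state. We therefore ask: **how much per-token loss can a hybrid save over the best fixed-depth transformer?**

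To our knowledge, later work has not addressed this question. Cooper et al. (2026a,b) separate hybrids from pure models, and layer orders from each other, under budgets on memory and attention windows. Steifer (2026) gives a separation in scratchpad length, and Ye et al. (2026) show that linear layers cannot replace attention layers. Li and Merrill (2026) measure which tokens account for the loss gap between trained models. None of these gives a nonvanishing loss gap against full-attention transformers of arbitrary fixed depth and polynomial size.

We answer the question for both orders. When recurrence comes last, the saving tends to zero on every distribution (Theorem 1), although such models solve $\mathsf{NC}^1$-complete problems. When recurrence comes first, the saving can be the entire loss (Theorem 2). The second result needs no cryptographic or average-case assumption: the nonuniform version of the conjecture behind the expressivity separation is both sufficient and necessary. Finally, we show that the vanishing gap in the first case admits no general power-law bound (Theorem 3).

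## 2 Setup Overview

### 2.1 Architectures

Tokens are bits $x_1,\dots,x_n$. Position $t\in\{0,\dots,n-1\}$ reads $x_t$ and predicts $x_{t+1}$, where $x_0$ is a start symbol. A *position-wise map* is a composition of $O(1)$ affine maps, coordinatewise products, and coordinatewise Lipschitz functions. Its dimensions, coefficients, Lipschitz constants, and values at zero are bounded by $\mathrm{poly}(n)$. This covers ReLU and SwiGLU networks, sigmoid gates, and normalization with an inverse-polynomial stabilizer.

**Definition 1 (Hybrid Model).** A model has one network for each length $n$, with $O(1)$ layers and $\mathrm{poly}(n)$ width. The input at position $t$ is any polynomially bounded embedding of $(x_t,t)$. Each layer applies one of two mixers, followed by a position-wise map of the layer's input and the mixer's output.

- An *attention layer* uses causal multi-head softmax attention, with queries, keys, and values given by position-wise maps.
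- A *recurrent layer* computes $S_t=S_{t-1}A_t+B_t\in\mathbb R^d$ from $S_{-1}=0$. Here $(A_t,B_t)$ is a position-wise map of the layer's input, and $\|A_t\|_2\le1$ for every input. We call $d$ the *state dimension*.

One coordinate of the last layer is the logit of the next token. A *transformer* has no recurrent layers. A model is *attention-first* if no attention layer follows a recurrent layer.

After flattening its state, a GDN layer is a recurrent layer. Each head computes

$$S_t=\alpha_tS_{t-1}(I-2\beta_t\mathbf k_t\mathbf k_t^\top)+\mathbf v_t\mathbf k_t^\top,\qquad y_t=S_t\mathbf q_t,$$

with $\alpha_t,\beta_t\in(0,1)$ and normalized keys. We define models in real arithmetic. They amplify errors by at most $\mathrm{poly}(n)$, so $O(\log n)$ bits of precision evaluate them to any inverse-polynomial accuracy.

### 2.2 Loss

A next-token predictor $P$ has per-token loss $\ell_P(x)=-\frac1n\sum_t\log_2P(x_t\mid x_{<t})$. Guessing uniformly has loss $1$. A *source* is a sequence of distributions $\mu_n$ on $\{0,1\}^n$, for infinitely many $n$. We write $L_n(P)=\mathbb E_{x\sim\mu_n}\ell_P(x)$.

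At a fixed length, any sufficiently large model can store a lookup table. Architectures can therefore differ in irreducible loss only if model size is tied to context length.

**Definition 2 (Irreducible Loss).** The irreducible loss of a class $\mathcal C$ of models on a source is $L_\infty(\mathcal C)=\inf_{P\in\mathcal C}\limsup_n L_n(P)$.

## 3 Irreducible Loss of Hybrid Models

### 3.1 Background: Transformers as Predictors

Because weights may depend on $n$, **all circuit classes in this paper are nonuniform**. Thus $\mathsf{TC}^0$ means constant-depth, polynomial-size threshold circuits. The conjecture $\mathsf{TC}^0\ne\mathsf{NC}^1$ in this form implies the uniform version used by Merrill et al. (2026).

Call a predictor *shallow* if $\mathsf{TC}^0$ circuits compute its next-token probabilities to within $n^{-2}$. The following adapts known simulations (Merrill and Sabharwal, 2023; Li et al., 2024; Chiang, 2025) to our setting.

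**Lemma 1 (Transformers and Shallow Predictors).** *Every transformer is shallow. Conversely, for every shallow predictor $P$ there is a transformer $T$ with $\ell_T(x)\le\ell_P(x)+O(n^{-2})$ for all $x$.*

Our lower bounds for transformers hold for all shallow predictors. They therefore also cover hard attention, sliding windows, and polynomial padding before each prediction.

### 3.2 Recurrence After Attention Does Not Lower Irreducible Loss

Short contexts suffice to compete with finite-state predictors on average (Feder et al., 1992; Sharan et al., 2018). The same idea applies to real-valued recurrences whose inputs come from attention over the whole context.

**Theorem 1 (Attention-First Simulation).** *Let $H$ be an attention-first model with state dimension $O(1)$. For every constant $c$, there is a transformer $T$ such that, for all $x\in\{0,1\}^n$,*

$$\ell_T(x)\le\ell_H(x)+O(\log^{-c}n).$$

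*Proof Sketch.* Cut the string into windows of polylogarithmic length. Given the recurrent states at the start of a window, a $\mathsf{TC}^0$ circuit can simulate $H$ inside it. These states may be hard to compute, but polynomially many guesses cover them accurately. A Bayesian mixture over the guesses costs $O(\log n)$ bits per window. Appendix A gives the full proof. ∎

**Corollary 1.1 (Equal Irreducible Loss).** *On every source, attention-first models with bounded state dimension have the same irreducible loss as transformers.*

### 3.3 Recurrence Before Attention Can Remove All of It

The proof of Theorem 1 suggests that a recurrent layer supplies only $o(n)$ bits that a transformer cannot compute. To obtain a constant gap, the layers above it must expand these bits into $\Omega(n)$ tokens, each unpredictable from those before it. In other words, they must implement a pseudorandom generator (Yao, 1982). A local generator in the style of Goldreich (2000) could serve, but its security would be a new assumption. We use low-rank matrices instead.

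**Definition 3 (State-Based Products).** For $k\ge1$, let

$$N=\lceil2^{k/15}\rceil,\quad r=16k^2N,\quad m=(5^k+4^k)\,r,\quad n=m+7^k.$$

Let $\mathcal A=\{a_1,a_2,a_3,u_1,u_2\}$ and $\mathcal B=\{b_1,b_2,v_1,v_2\}$ be sets of letters. A string of length $n$ is generated as follows.

1. **Swaps.** The first $m$ tokens are uniform bits. They act on a list that starts as $(1,2,3,4,5)$. If $x_t=1$, entries $j$ and $j+1$ are swapped, where $j=1+((t-1)\bmod4)$.
2. **Seed.** After each segment of $r$ tokens, record whether the first entry is smaller than the second. These $5^k+4^k$ bits are not written in the string. Name them $X_i$ for $i\in\mathcal A^k$ and $Y_j$ for $j\in\mathcal B^k$, in a fixed order.
3. **Products.** For each $w\in\{0,\dots,6\}^k$, in increasing base-7 order, write $z_w=\sum X_iY_j\bmod2$. The sum is over all $(i,j)$ such that, in every coordinate $c$, the digit $w_c$ allows the pair $i_cj_c$:

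| digit | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| allowed pairs | $a_1b_1$ | $a_2b_1$ | $a_3b_1$ | $a_1b_2$ | $a_2b_2$ | $a_3b_2$ | $u_1v_1,\ u_2v_2$ |

The swaps are a vanishing part of the string, since $m=O(5.5^k)=O(n^{8/9})$. To read the products, let $J(w)=\{c:w_c=6\}$. For each set $J$, the bits $z_w$ with $J(w)=J$ are the entries of a matrix product over $\mathbb F_2$:

$$Z_J=X_JY_J,\qquad X_J\in\mathbb F_2^{3^{k-|J|}\times2^{|J|}},\quad Y_J\in\mathbb F_2^{2^{|J|}\times2^{k-|J|}}.\tag{1}$$

Here $X_J$ collects the $X_i$ whose $u$-letters occur exactly on $J$, and $Y_J$ does the same for $v$-letters. Different sets $J$ use disjoint seed bits.

**Theorem 2 (Maximal Loss Separation).** *On state-based products:*

1. *There is a hybrid $H$ with $L_n(H)=O(n^{-1/9})$. It consists of one GDN head of dimension $5$ followed by four attention layers, with ReLU feedforward networks and width $O(\log^2n)$.*
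2. *If $\mathsf{TC}^0\ne\mathsf{NC}^1$, every transformer $T$ has $L_n(T)\ge1-n^{-1/120}$ for infinitely many $n$. If $\mathsf{TC}^0=\mathsf{NC}^1$, some transformer has loss $O(n^{-1/9})$.*
3. *Every RNN $R$, linear or not, with at most $n^{1/100}$ bits of state has $L_n(R)\ge1-n^{-1/120}$ for all large $n$.*

*Proof Sketch.* Unless $\mathsf{TC}^0=\mathsf{NC}^1$, the seed looks uniform to threshold circuits even when the swaps are visible. Almost every token lies in a block $Z_J$ with inner dimension $n^{\Omega(1)}$. Distinguishing such a block from a uniform matrix would let a circuit compare ranks, which again solves an $\mathsf{NC}^1$-hard problem. An RNN fails because most windows have nearly full entropy and are much longer than its state.

The hybrid computes the seed with GDN. It must then compute inner products of length $n^{\Omega(1)}$, with only one position and $O(\log^2n)$ width for each. The table in Definition 3 is chosen to make this possible. An identity of Schönhage (1981) yields its seven bilinear forms from seven polynomial multiplications. Its $k$th tensor power yields all $7^k$ tokens from $7^k$ multiplications, one per position. The required sums range over product sets, which attention heads of dimension $O(k)$ can select. Appendix B gives the full proof. ∎

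**Corollary 2.1 (Layer Order and Irreducible Loss).** *Assume $\mathsf{TC}^0\ne\mathsf{NC}^1$. On state-based products, hybrids with bounded state dimension have irreducible loss $0$. Transformers, RNNs with $n^{o(1)}$ bits of state, and attention-first hybrids with bounded state dimension all have irreducible loss $1$.*

### 3.4 The Attention-First Gap Closes Slowly

Equal irreducible loss does not imply fast convergence. The error in Theorem 1 cannot be improved to any fixed inverse power of $n$, even for a single recurrent head.

**Theorem 3 (No Power-Law Rate).** *Assume $\mathsf{TC}^0\ne\mathsf{NC}^1$. For every $\delta>0$, there are a source and a one-layer model $H$ with one GDN head of dimension $5$ such that every transformer $T$ has $L_n(T)\ge L_n(H)+n^{-\delta}$ for infinitely many $n$.*

*Proof Sketch.* Write each seed bit immediately after its segment, and use enough segments that each has length at most $n^\delta/2$. The transformer pays a constant for each seed bit. See Appendix B.3. ∎

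### 3.5 Discussion: Consequences for Scaling Laws

In the scaling model of Merrill et al. (2026), a fraction $\epsilon$ of tasks is inexpressible, and learning one reduces loss by $\Delta'$ instead of $\Delta$. Irreducible loss rises by $\epsilon(\Delta-\Delta')$. Our results determine how large the analogous gap can be for actual architectures. Relative to attention-first hybrids with bounded state it is zero: tokens on which the transformer is much worse must be rare or offset elsewhere. Once attention follows recurrence, the extreme case $\epsilon=1$, $\Delta=1$, $\Delta'=0$ occurs in the limit. Olmo Hybrid has attention after recurrence, so its architecture alone does not force it to share the transformer's irreducible loss.

These results concern representation and say nothing about training. Our source is synthetic, and Definition 2 is an asymptotic counterpart of the constant fitted in empirical scaling laws. The hybrid in Theorem 2 also has polylogarithmic width and explicit positional encodings. We do not know whether constant width suffices under $\mathsf{TC}^0\ne\mathsf{NC}^1$ alone.

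## 4 Conclusion

An expressivity separation does not by itself imply a separation in loss. A small recurrent layer placed after attention saves a vanishing number of bits per token on every source. The same layer placed before attention can make the difference between chance and nearly perfect prediction. Whether natural text contains structure of the second kind remains an open empirical question.

## A Proofs: Attention-First Hybrids

We use the fact that iterated addition, iterated multiplication, and division of polynomial-length integers are in $\mathsf{TC}^0$ (Hesse et al., 2002). Any function of $O(\log n)$ bits can be tabulated.

We also need to convert additive error into loss. If $\hat p\in[0,1]$ and $|\hat p-p|\le\eta$, then the *smoothed* value $\tilde p=(\hat p+\eta)/(1+2\eta)$ satisfies

$$\tilde p\ge\frac p{1+2\eta},\qquad1-\tilde p\ge\frac{1-p}{1+2\eta}.\tag{2}$$

### A.1 Transformers and Shallow Predictors

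*Proof of Lemma 1.* All activations of a transformer are polynomially bounded, and each layer is $\mathrm{poly}(n)$-Lipschitz on such inputs. It therefore suffices to evaluate each operation to accuracy $n^{-C}$ for a large constant $C$. Sums and products are in $\mathsf{TC}^0$, and univariate functions can be tabulated. For softmax, subtract the largest score, tabulate the exponentials, and divide by their sum, which is at least $1$. Thus transformers are shallow.

Conversely, let $P$ be shallow. A threshold circuit maps $(t,x_{\le t})$ to a one-hot encoding of a multiple $\hat p\in[0,1]$ of $n^{-2}$ within $\eta=2n^{-2}$ of $P(1\mid x_{\le t})$. Use one attention head for each position $t'$, giving score $n$ to $t'$ and $0$ elsewhere. It retrieves $x_{t'}$ with exponentially small error, and its output is masked when $t'>t$. A constant-depth ReLU network now simulates the circuit, because

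$$\mathbf 1[z\ge\theta]=\mathrm{ReLU}(z-\theta+1)-\mathrm{ReLU}(z-\theta)$$

for integers $z,\theta$. A final affine map sends the one-hot encoding to the logit of $\tilde p$. The accumulated error is exponentially small, so (2) gives the claim. ∎

### A.2 Simulation Within Windows

*Proof of Theorem 1.* Assume $c$ is a positive integer. Partition the positions into consecutive windows of length $W=\lceil\log_2n\rceil^{c+1}$, the last possibly shorter. A *guess* $e$ specifies the states of all recurrent layers just before a window. Let $P_e$ predict within that window by running the recurrent layers from $e$ on the true outputs of the attention layers. Since $H$ is attention-first, those outputs do not depend on recurrent states. Each $P_e$ is causal, and the correct guess reproduces $H$.

**Few guesses suffice.** Since $\|A_t\|\le1$, all states are polynomially bounded. Two runs of one layer satisfy

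$$\|S_t-S'_t\|\le\|S_{t-1}-S'_{t-1}\|+\|S_{t-1}\|\,\|A_t-A'_t\|+\|B_t-B'_t\|.$$

Changing a layer's initial state and all its inputs by at most $\eta$ therefore changes its outputs by at most $\mathrm{poly}(n)\,\eta$. The same holds through $O(1)$ layers. A guess has $O(1)$ coordinates, so there is a fixed grid $E$ of $\mathrm{poly}(n)$ guesses with the following property. For every string and window, some $e\in E$ gives probabilities within $n^{-2}/2$ of those of $H$ throughout the window.

**Each guess can be evaluated in $\mathsf{TC}^0$.** Evaluate the attention layers as in Lemma 1. For each recurrent layer in turn, approximate its coefficients to accuracy $n^{-C}$. For large $C$, products of up to $n$ approximate transition matrices have norm at most $2$, so errors still grow only polynomially. In a window starting at $a$,

$$S_t=S_{a-1}A_a\cdots A_t+\sum_{t'=a}^tB_{t'}A_{t'+1}\cdots A_t.$$

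An entry of a product of $\lceil\log_2n\rceil$ matrices of dimension $d=O(1)$ is a sum of $\mathrm{poly}(n)$ products of entries, so it is computable in $\mathsf{TC}^0$. Applying this in $c+1$ rounds multiplies $W$ matrices. Hence we can approximate every $P_e$ to within $n^{-2}/2$ in $\mathsf{TC}^0$. Let $\tilde P_e$ be this approximation, smoothed with $\eta=n^{-2}$.

**Mixing the guesses.** Within the window, set

$$M_t=\frac1{|E|}\sum_{e\in E}\ \prod_{t'=a}^{t-1}\tilde P_e(x_{t'+1}\mid x_{\le t'}),\qquad P(x_{t+1}\mid x_{\le t})=\frac{M_{t+1}}{M_t}.$$

This defines a shallow predictor $P$. Its probabilities telescope over the window. By (2) and the choice of $E$, their product is at least $|E|^{-1}(1+2n^{-2})^{-W}$ times the corresponding product for $H$. Summing logarithms over windows gives

$$\ell_P(x)-\ell_H(x)\le\frac{\lceil n/W\rceil\log_2|E|}{n}+O(n^{-2})=O(\log^{-c}n).$$

Lemma 1 converts $P$ into a transformer. ∎

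The proof is unchanged if the attention layers are replaced by any causal $\mathsf{TC}^0$ computation with polynomially bounded outputs, such as averaging-hard attention. Corollary 1.1 follows because transformers are themselves attention-first.

## B Proofs: Loss Separations

We first prove the negative results through two core lemmas and then construct the hybrid.

Throughout, $k$ is large and $N,r$ are as in Definition 3. A threshold circuit is *small* if it has depth $O(1)$ and size $2^{O(k)}$. It *distinguishes* two distributions if its acceptance probabilities differ by at least $2^{-O(k)}$. Lemmas 2 and 3 apply to each $k$ separately, and the constants in their conclusions depend only on those in their hypotheses.

Fix a 5-cycle $\zeta$. In the problem $\mathrm{WP}_N$, we are given $g_1,\dots,g_N\in S_5$ whose product is promised to be $1$ or $\zeta$, and must decide which. Every $\mathsf{NC}^1$ language reduces to this problem by polynomial-length words in which each letter depends on at most one input bit (Barrington, 1989). Words can be padded with identities, and $N=2^{\Theta(k)}$. Hence **small circuits for $\mathrm{WP}_N$ for all large $k$ imply $\mathsf{TC}^0=\mathsf{NC}^1$.**

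It suffices to give a small circuit with an auxiliary random input whose acceptance probabilities on the two cases are separated by a gap $\delta\ge2^{-O(k)}$. Thresholding $O(N/\delta^2)$ independent copies reduces the error below $120^{-N}$. A union bound then fixes auxiliary inputs that work for every word. Since they are hard-wired, the auxiliary inputs may have any distribution independent of the word.

### B.1 Limitations of Transformers and RNNs

The first lemma uses the randomization of Kilian (1988). Its use to hide group products from circuits follows Miles and Viola (2013) and Miles (2014).

**Lemma 2 (The Seed Looks Uniform).** *Let $x$ consist of $q\le2^{O(k)}$ uniform segments of length $r$, and let $\mathrm{seed}(x)\in\{0,1\}^q$ be defined as in Definition 3. Suppose a small circuit distinguishes $(x,\mathrm{seed}(x))$ from $(x,y)$, where $y$ is uniform and independent of $x$. Then $\mathrm{WP}_N$ has a small circuit.*

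*Proof.* Let $\pi(\xi)\in S_5$ be the product of the swaps selected by a bit string $\xi$. For segments $\xi_1,\dots,\xi_q$, the $i$th seed bit is $f(\pi(\xi_1)\cdots\pi(\xi_i))$, where $f(\sigma)=\mathbf 1[\sigma(1)<\sigma(2)]$.

Replace each $\pi(\xi_i)$ by $\pi(\xi_i)h_i^{-1}$, with the $h_i$ independent and uniform in $A_5$. Given $x$ and $h_1,\dots,h_{i-1}$, the $i$th running product is uniform on a coset of $A_5$. Right multiplication by $(1\,2)(3\,4)$ preserves that coset and flips $f$. The seed therefore becomes uniform and independent of $x$.

Make these replacements one at a time. Some step retains a $1/q$ fraction of the advantage. By averaging, fix all the randomness belonging to other segments. The seed is then a function of one element of $S_5$. We obtain a small circuit $D$ for which

$$p(h)=\Pr_\xi\big[D(\xi,\pi(\xi)h^{-1})=1\big],\qquad h\in A_5,$$

satisfies $|p(1)-\mathbb E_hp(h)|\ge\delta$, with $\delta\ge2^{-O(k)}$.

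The 60 sorted values of $p$ have a consecutive gap of at least $\delta/59$. Let $K$ be the set of elements above that gap. The set

$$\{\gamma\in A_5:\ a\gamma b\in K\iff ab\in K\ \text{ for all }a,b\in A_5\}$$

is closed under products and conjugation, so it is a normal subgroup. It is proper because $K$ is nonempty and proper. Since $A_5$ is simple, it is trivial. Thus there are $a,b\in A_5$ with $|p(a\zeta b)-p(ab)|\ge\delta/59$.

Given an instance of $\mathrm{WP}_N$, absorb $a$ into $g_1$ and $b$ into $g_N$. Its product $\gamma$ is now $ab$ or $a\zeta b$. Choose independent uniform $\tau_0,\dots,\tau_{N-1}\in S_5$, put $\tau_N=1$, and set $g'_i=\tau_{i-1}^{-1}g_i\tau_i$. The $g'_i$ are independent and uniform, and their product is $\tau_0^{-1}\gamma$.

It remains to write the $g'_i$ as swaps. Sixteen bits make four bubble-sort passes, so they can produce every element of $S_5$. The product of 16 uniform bits is therefore a mixture that gives constant weight to the uniform distribution. It follows that the product of $16k^2$ uniform bits is $2^{-\Omega(k^2)}$-close to uniform in total variation.

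For each $i$ and each $g\in S_5$, let the auxiliary input contain an independent uniform string of $16k^2$ bits conditioned to have product $g$. Select the string for $g'_i$, and concatenate these over $i$ to form $\xi$. Then $\xi$ is $N2^{-\Omega(k^2)}$-close to uniform, and $\tau_0^{-1}=\pi(\xi)\gamma^{-1}$. So $D(\xi,\tau_0^{-1})$ accepts with probability $p(\gamma)\pm2^{-\Omega(k^2)}$, which separates the two cases. ∎

The second lemma randomizes a matrix while preserving only its rank, as in Ishai and Kushilevitz (2000). Degwekar et al. (2016) used the hardness of rank to obtain generators of sublinear stretch from a worst-case assumption. Here we chain many rank comparisons.

Fix $M,M'$ with $MM'\le n$. Let $\mathcal D_\rho$ be the distribution of $UV$ for independent uniform $U\in\mathbb F_2^{M\times\rho}$ and $V\in\mathbb F_2^{\rho\times M'}$. This is a sum of $\rho$ independent outer products. Hence, for every nonzero matrix $\Lambda$,

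$$\mathbb E\,(-1)^{\langle\Lambda,UV\rangle}=2^{-\rho\,\mathrm{rank}\,\Lambda}\le2^{-\rho}.\tag{3}$$

**Lemma 3 (Low-Rank Matrices Look Uniform).** *Let $5N\le\rho\le n$. If a small circuit distinguishes $\mathcal D_\rho$ from a uniform matrix, then $\mathrm{WP}_N$ has a small circuit.*

*Proof.* By (3) and Fourier inversion, $\mathcal D_{\rho+4n}$ is $2^{-3n}$-close to uniform. The circuit therefore distinguishes $\mathcal D_{\rho'}$ from $\mathcal D_{\rho'+4}$ for some $\rho'\in\{\rho,\rho+4,\dots,\rho+4n-4\}$.

Given $g_1,\dots,g_N$, let $\Pi$ be the permutation matrix of $(i,t)\mapsto(g_t(i),t-1)$ on $\{1,\dots,5\}\times\mathbb Z_N$. Its cycles correspond to those of $g_1\cdots g_N$. Over $\mathbb F_2$, the kernel of $I+\Pi$ consists of the vectors constant on cycles. So $I+\Pi$ has rank $5N-5$ if the product is $1$, and rank $5N-1$ if it is $\zeta$. Appending an identity block gives a square matrix $B$ of rank $\rho'$ or $\rho'+4$, respectively.

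For uniform $U,V$ of matching sizes, $UBV$ has distribution $\mathcal D_{\mathrm{rank}\,B}$. Indeed, write $B=Q\,\mathrm{diag}(I,0)\,Q'$ with $Q,Q'$ invertible, and note that $UQ$ and $Q'V$ are independent and uniform. A small circuit computes $UBV$ from the word and the auxiliary input $(U,V)$. Applying the distinguisher separates the two cases. ∎

*Proof of Theorem 2, part 2.* Let $\eta=n^{-1/120}$, and suppose a shallow predictor $P$ has $L_n(P)<1-\eta$ for all large $k$. Call a block $Z_J$ and its tokens *good* if $|J|\ge k/14$. For uniform $w$, the size $|J(w)|$ is binomial with mean $k/7$. By the Chernoff bound, the fraction of tokens that are not good is at most

$$m/n+e^{-k/56}=O(n^{-1/109})=o(\eta).$$

Losses are nonnegative, so some good token $x_t$ has expected loss below $1-\eta/2$. Jensen's inequality gives

$$\mathbb E\,P(x_t\mid x_{<t})>2^{-1+\eta/2}\ge\tfrac12+\tfrac\eta6.$$

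Let $\hat P(1\mid\cdot)$ be the circuit's approximation to $P(1\mid\cdot)$, and let $\hat P(0\mid\cdot)=1-\hat P(1\mid\cdot)$. Consider the small randomized circuit that accepts with probability $\hat P(x_t\mid x_{<t})$. On the source $\mu$, it accepts with probability at least $1/2+\eta/7$.

Let $\mu'$ be the source with its seed replaced by independent uniform bits. Let $\mu''$ further replace all good blocks by independent uniform matrices. On $\mu''$, the circuit accepts with probability exactly $1/2$. After fixing its coins, it therefore distinguishes one of two pairs.

- **$\mu$ from $\mu'$.** The products are inner products modulo 2 of seed bits, so a small circuit computes them from the seed. Lemma 2 applies.
- **$\mu'$ from $\mu''$.** In both distributions, the swaps and the blocks are mutually independent. Replace the at most $2^k$ good blocks one at a time, and fix everything outside the block at the best step. This distinguishes $\mathcal D_\rho$ from uniform, with $\rho=2^{|J|}\ge2^{k/14}\ge5N$. Lemma 3 applies.

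In either case $\mathrm{WP}_N$ has a small circuit. This holds for all large $k$, so $\mathsf{TC}^0=\mathsf{NC}^1$.

Conversely, the seed is computable from the swaps in $\mathsf{NC}^1$. If $\mathsf{TC}^0=\mathsf{NC}^1$, the true conditional probabilities are shallow. Their loss is $m/n$, and Lemma 1 gives the required transformer. ∎

*Proof of Theorem 2, part 3.* Let the RNN have $b\le n^{1/100}$ bits of state. Its update and output functions may be arbitrary and may depend on position. Put $\kappa=\lfloor k/41\rfloor$. Divide the products into windows of length $W=7^\kappa$ by fixing the leading $k-\kappa$ digits of $w$. By the Chernoff bound, all but an $O(n^{-1/112})$ fraction of windows have at least $(k-\kappa)/14$ sixes among those digits.

Fix such a window. Every block meeting it has inner dimension at least

$$2^{(k-\kappa)/14}\ge2^{40\kappa/14}\ge W.$$

We first consider a uniform seed. The blocks are then independent, so (3) bounds the bias of every nonempty parity of the window by $2^{-W}$. By Fourier inversion, each value of the window has probability at most $2^{1-W}$.

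The true seed is close to uniform in a multiplicative sense. By the mixing argument in Lemma 2, each segment's product is $2^{-\Omega(r)}$-close to uniform on $S_5$. Each seed bit thus has probability $1/2\pm2^{-\Omega(r)}$ conditional on all earlier segments. Since $r=2^{\Omega(k)}$, no seed is more than twice as likely as under the uniform distribution. So the contents $z$ of the window have entropy at least $W-2$.

Each starting state $\sigma$ of the RNN determines a distribution $Q_\sigma$ on the window. Let $\bar Q$ be the average of these $2^b$ distributions. Then $Q_\sigma(z)\le2^b\bar Q(z)$ for every $\sigma$ and $z$. The expected total loss on the window is therefore at least

$$\mathbb E[-\log_2\bar Q(z)]-b\ge W-2-b.$$

Since $W=\Theta(n^{1/41})$, summing over windows gives

$$L_n(R)\ge1-\frac mn-O(n^{-1/112})-\frac{b+2}W\ge1-n^{-1/120}.\qquad∎$$

### B.2 Power of Hybrid Models

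We use the following case of Schönhage's (1981) identity, over $\mathbb F_2[\lambda]$. The idea of taking tensor powers of such an identity to multiply rectangular matrices at nearly the cost of writing the output goes back to Coppersmith (1982). Treat the letters of $\mathcal A$ and $\mathcal B$ as variables, and define:

| $s$ | $f_s$ | $g_s$ |
|---|---|---|
| 0 | $a_1+\lambda u_1$ | $b_1+\lambda v_1$ |
| 1 | $a_2+\lambda u_2$ | $b_1+\lambda v_2$ |
| 2 | $a_3+\lambda u_1+\lambda u_2$ | $b_1$ |
| 3 | $a_1$ | $b_2+\lambda v_1$ |
| 4 | $a_2$ | $b_2+\lambda v_2$ |
| 5 | $a_3$ | $b_2$ |
| 6 | $a_1+a_2+a_3$ | $b_1+b_2$ |

For $s\le5$, the constant term of $f_sg_s$ is the pair allowed by digit $s$. In the sum of all seven products, every term of degree $0$ or $1$ in $\lambda$ occurs twice. Therefore

$$\sum_{s=0}^6f_sg_s=\lambda^2(u_1v_1+u_2v_2).\tag{4}$$

Let $\mathcal A_s$ and $\mathcal B_s$ be the sets of letters appearing in $f_s$ and $g_s$. Write $|i|$ for the number of $u$-letters in $i$, and $|j|$ for the number of $v$-letters in $j$. For a digit string $s\in\{0,\dots,6\}^k$, define

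$$F_s=\sum_{i\in\mathcal A_{s_1}\times\dots\times\mathcal A_{s_k}}\lambda^{|i|}X_i,\qquad G_s=\sum_{j\in\mathcal B_{s_1}\times\dots\times\mathcal B_{s_k}}\lambda^{|j|}Y_j.$$

These polynomials have degree at most $k$. Write $s\preceq w$ if $s_c=w_c$ for all $c\notin J(w)$.

**Lemma 4 (One Multiplication per Token).** *The bit $z_w$ is the coefficient of $\lambda^{2|J(w)|}$ in $\sum_{s\preceq w}F_sG_s$. Moreover, $s\preceq w$ implies $s\le w$ as base-7 numbers.*

*Proof.* The coefficient of $X_iY_j$ in this sum is a product over coordinates $c$. For $c\notin J(w)$, the factor is the coefficient of $i_cj_c$ in $f_{w_c}g_{w_c}$. For $c\in J(w)$, it is the coefficient of $i_cj_c$ in (4), which is $\lambda^2$ if the pair is allowed and $0$ otherwise. The factors in $J(w)$ already contribute $\lambda^{2|J(w)|}$, so all other factors must contribute their constant terms. This leaves exactly the pairs $(i,j)$ in Definition 3. The second claim holds because $6$ is the largest digit. ∎

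We first describe the attention layers with averaging-hard attention, which averages over the positions of largest score, and pass to softmax at the end.

**Lemma 5 (Parity over Product Sets).** *Suppose some positions carry a label in $\Gamma^k$, with $|\Gamma|\le7$, and a vector of $O(k)$ bits. Assign each position $t\ge m$ a product subset of $\Gamma^k$. Assume that labels and product sets depend only on position. Assume also that the set $U_t$ of positions labeled in the product set of $t$ is a nonempty subset of $\{1,\dots,t\}$. Then two attention layers of width $O(k)$ compute, at each $t\ge m$, the sum modulo 2 of the vectors over $U_t$.*

*Proof.* In the first layer, a labeled position's key concatenates the one-hot encodings of its $k$ letters. All other keys are zero. The query concatenates the indicator vectors of the $k$ factors of the product set. The score is $k$ on $U_t$ and at most $k-1$ elsewhere. In each value coordinate, the head returns $\theta/|U_t|$, where $\theta\le t$ counts the ones.

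The second layer has one head for each coordinate. Its query is $(\theta/|U_t|,\,1/|U_t|)$, where the second entry comes from the positional encoding. Position $t'$ has key $(2t',-t'^2)$ and value $t'\bmod2$. The score is

$$\frac{\theta^2-(t'-\theta)^2}{|U_t|}.$$

It is uniquely maximized at the visible position $t'=\theta$, with margin at least $1/n$. The head returns $\theta\bmod2$. ∎

*Proof of Theorem 2, part 1.* The positional encoding holds the GDN key and value, the labels and queries of Lemma 5, and the flags and one-hot degrees used below. It has dimension $O(k)$.

**Computing the seed.** The GDN head uses one row of state in $\mathbb R^5$. At position $0$, take $\mathbf k_0=(1,2,3,4,5)/\sqrt{55}$ and $\mathbf v_0=\sqrt{55}$, so that $S_0=(1,2,3,4,5)$. At later positions, take $\mathbf v_t=0$, $\alpha_t=1$, $\beta_t=x_t$, and $\mathbf k_t=(e_j-e_{j+1})/\sqrt2$, with $j$ as in Definition 3. The transition swaps entries $j$ and $j+1$ exactly when $x_t=1$ (Grazzi et al., 2025).

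With query $e_2-e_1$, the output $y_t$ is a nonzero integer. At the end of each segment, $\mathrm{ReLU}(y_t)-\mathrm{ReLU}(y_t-1)$ is the seed bit. Taking its AND with a one-hot degree gives the coefficient vector of $\lambda^{|i|}X_i$ or $\lambda^{|j|}Y_j$.

**Computing the products.** Apply Lemma 5 twice in parallel, with the seed positions labeled by $i$ and by $j$. After two attention layers, position $m+s$ holds $F_s$ and $G_s$. A ReLU network of width $O(k^2)$ multiplies them. Its first hidden layer takes the AND of every pair of coefficients. Its second reduces each of the $2k+1$ resulting sums modulo 2, using a piecewise linear function on $[0,k+1]$.

**Computing the prediction.** Label position $m+s$ by $s$, and assign position $m+w$ the product set $\{s:s\preceq w\}$. By Lemma 4, the corresponding positions are all visible from $m+w$. Two more attention layers compute $\sum_{s\preceq w}F_sG_s$. A ReLU network selects the coefficient of degree $2|J(w)|$, which is the next token $z_w$. The model outputs logit $n(2z_w-1)$ there, and logit $0$ at positions before $m$.

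**Passing to softmax and open gates.** Multiply all attention scores by $n^2$. Replace gate values $0$ and $1$ by $\mathrm{sigmoid}(-n)$ and $\mathrm{sigmoid}(n)$. The ties used above occur only in heads whose scores depend on position alone, so they remain exact. All other relevant score gaps are at least $n-o(1)$. By induction over the five layers, every quantity used above changes by $e^{-\Omega(n)}$. The total loss is $m+o(1)$, so $L_n(H)=O(n^{-1/9})$. ∎

Corollary 2.1 follows from Theorem 2 and Corollary 1.1, since uniform guessing has loss $1$.

### B.3 No Power-Law Rate

*Proof of Theorem 3.* Take $q=(2r+2)^{\lceil1/\delta\rceil}$ uniform segments of length $r$, and write each seed bit immediately after its segment. The length is $n=q(r+1)=2^{\Theta(k)}$, and $n^{1-\delta}\le q/2$.

Let $H$ use the GDN head above, skipping the positions that hold seed bits. Its query is $e_2-e_1$ at the ends of segments and zero elsewhere, and its logit is $ny_t$. Its total loss is $qr+o(1)$.

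Suppose a transformer has $L_n(T)<L_n(H)+n^{-\delta}$ for all large $k$. It pays at least $qr$ in expectation on the uniform tokens. So some seed bit has expected loss at most $1/2+o(1)$. By Jensen's inequality, the transformer gives that bit expected probability at least $0.7$. If the seed bits were replaced by independent uniform bits, this expectation would be $1/2$. As in the proof of Theorem 2, this gives a small distinguishing circuit. Lemma 2 then implies $\mathsf{TC}^0=\mathsf{NC}^1$. ∎
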